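\documentclass[number,preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}

\title{Stable Nearest Neighbor Queries on Gaussian Data\\ Are Indexable in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ points be drawn independently from a non-degenerate Gaussian distribution on $\R^d$, and let distances be measured in an arbitrary norm. Call a query unstable if at least $n^{1-\delta}$ of the points lie within $1+\epsilon$ times its nearest neighbor distance. For large $n$, and with $c,C>0$ depending only on $\epsilon$ and $\delta$, we prove that: (i) there is an index of at most $n^C$ lists such that each fixed query point is, with probability at least $1-n^{-c}$, either unstable or answered exactly after reading at most $n^{1-c}$ lists and data points (the time to choose the lists is not counted); (ii) for a query drawn from the data distribution, linear space suffices, and the whole search takes $O(n^{1-c})$ norm evaluations and $O(dn^{1-c})$ arithmetic operations. The indexes depend on the distribution and the norm, and we do not bound their construction time. Result (i) extends to mixtures of up to $n^c$ Gaussians. It is false for the uniform distribution on the cube.
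\end{abstract}

\end{frontmatter}

\section{Introduction}

On high-dimensional data, nearest neighbor indexes often do no better than a linear scan. The standard explanation, due to Beyer {\em et al.} \cite{BGRS}, is {\em instability}: a great many data points are almost as close to the query as its nearest neighbor is. Pestov \cite{P} and Giannella \cite{G} showed that instability persists when the dataset grows with the dimension, and Shaft and Ramakrishnan \cite{SR} showed that it defeats a broad class of indexes.

The explanation is complete only if a converse holds, namely that stable queries can be answered quickly. For the Euclidean distance this follows from locality-sensitive hashing, but no comparable hash family is available for a general norm. Giannella singled out Gaussian data with general covariance as an important case. He observed that non-Euclidean norms are difficult there, because diagonalizing the covariance changes the norm. We prove a converse for Gaussian data that holds for every norm and, as in \cite{G}, for every fixed query point. Its exponents do not depend on the dimension, the covariance or the norm. Sub-sections \ref{sec:contributions} and \ref{sec:related} state the results and compare them with earlier work.

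\subsection{Notations and Definitions}

The dataset consists of i.i.d. random vectors $Y_1,\ldots,Y_n$ in $\R^d$. Distances are measured by a norm $\|\cdot\|$ with closed unit ball $B$. Given $\epsilon,\delta\in(0,1)$, a query $q$ is {\em $(\epsilon,\delta)$-unstable} if at least $n^{1-\delta}$ indices $i$ satisfy
$$\|Y_i-q\|\le(1+\epsilon)\min_j\|Y_j-q\|.$$
The definition in \cite{G} asks this of all $n$ indices. Stability in our sense is therefore the stronger requirement: the near ties must form a polynomially small fraction of the dataset.

We use the list-of-points model of Andoni {\em et al.} \cite{ALRW}. An {\em index} consists of measurable {\em cells} $C_1,\ldots,C_N\subseteq\R^d$ and, for each query, a selection of cells. Both may depend on $n$, the distribution and the norm, but not on the sample. For each cell, the data points lying in it are stored in a list. A query reads the selected lists and returns the closest point found, if any. Its {\em cost} is the number of selected lists plus their total length. The answer is {\em exact} if it is a nearest neighbor in the whole dataset.

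We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a matrix or tensor. Euclidean distance to a set is $\dist$, the orthogonal projection onto $F$ is $P_F$, and $\preceq$ is the positive semi-definite order. The standard Gaussian measure is $\gamma$, and $G$ has law $\gamma$. The {\em Gaussian width} of a compact set $\Omega$ is $\E\max_{z\in\Omega}\ip{z}{G}$. Let $\mathcal V$ be the class of convex functions on $\R^d$ with $1$-Lipschitz gradient. For $V\in\mathcal V$ we have $0\preceq\nabla^2V\preceq I$ almost everywhere, and we put $A_V=\E\nabla^2V(G)$.

\subsection{Our Contributions}
\label{sec:contributions}

\begin{theorem}\label{thm:all}
For all $\epsilon,\delta\in(0,1)$ there are $c,C>0$ with the following property. For every $n\ge C$, every $d$, every norm on $\R^d$ and every non-degenerate Gaussian data distribution, there is an index with at most $n^C$ cells such that, for every fixed $q\in\R^d$, the cost is at most $n^{1-c}$ with probability at least $1-n^{-c}$, and at least one of the following holds:
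\begin{enumerate}
\item[(a)] with probability at least $1-n^{-c}$, the answer is exact;
\item[(b)] with probability at least $1-n^{-c}$, the query is $(\epsilon,\delta)$-unstable.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:all} counts accesses to the data, and not the time needed to compute the selection. For typical queries we can account for the whole search, and the space becomes linear.

\begin{theorem}\label{thm:typical}
In the same setting, let the query be drawn from the data distribution, independently of the dataset, and take probabilities over both. Then the conclusion of Theorem \ref{thm:all} holds for an index whose cells form a single partition of $\R^d$. The index stores $O(nd)$ real numbers. With probability at least $1-n^{-c}$, the search, including the selection of cells, takes $O(n^{1-c})$ norm evaluations and $O(dn^{1-c})$ arithmetic operations.
\end{theorem}

Both theorems assert existence. We do not bound the construction time, and the constant $c$ given by the proof is very small. Section \ref{sec:cube} shows that Theorem \ref{thm:all} fails for uniform data on $[0,1]^d$, the basic example of \cite{G}. In particular, log-concavity of the data distribution is not enough. Section \ref{sec:mix} extends Theorem \ref{thm:all} to Gaussian mixtures.

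The proofs also describe where stability comes from. Apart from a regime of very large contrast, in which the triangle inequality suffices, it is always witnessed by $O(\log n)$ linear features of the data. For a typical query, there is a subspace of dimension $\Theta(\log n)$ on which the query and its close neighbors have correlation bounded away from zero. For arbitrary queries, polynomially many subspaces and half-spaces suffice.

\subsection{Related Work}
\label{sec:related}

The papers \cite{BGRS,P,G} give conditions under which queries are unstable, and \cite{G} also shows that exponentially large datasets on the cube avoid instability. Durrant and Kab\'an \cite{DK} and Hsu and Chen \cite{HC} proved converses to the variance condition of \cite{BGRS}. These results decide whether distances concentrate, but they do not produce an index. More recently, Lakshman {\em et al.} \cite{LMSC} used stability to explain the success of vector retrieval systems.

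For $\ell_p$ with $1\le p\le2$, locality-sensitive hashing \cite{IM,DIIM} answers stable queries in sublinear time on any dataset, so our results are not new for these norms. He {\em et al.} \cite{HKC} and Dasgupta and Sinha \cite{DS} relate the performance of hashing and of random partition trees to measures of contrast. Karger and Ruhl \cite{KR} treat general metrics of small expansion rate, and their pivoting idea is behind Case B below.

For other norms, worst-case data structures give approximate answers. Andoni {\em et al.} \cite{ANNRW} obtain approximation $O(\log d)$ for every norm in the cell-probe model. See \cite{KP} for recent results on $\ell_p$ with $p>2$, and \cite{ACP} for a decision-tree lower bound in $\ell_\infty$. An approximation guarantee helps to locate the exact neighbor only when the contrast exceeds the approximation factor. We assume Gaussian data, and in exchange need only contrast $1+\epsilon$, in any norm. We know of no earlier result of this kind.

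Lemma \ref{lem:var} below is an inequality of Kahn--Kalai--Linial type \cite{KKL}. Its closest relative is the theorem of De {\em et al.} \cite{DNS} on influences of symmetric convex sets, and we borrow their device of averaging over the influential directions. Their bound scales with the variance of an indicator function, which is about $1/n$ for the sets that matter here. We need a bound on the scale $\log n$, and prove it by a different method. Other borrowed ideas are credited where they are used.

\section{Indexability Results}
\label{sec:results}

An affine change of variables turns the data distribution into $\gamma$ and the norm into another norm. So we assume $Y_i\sim\gamma$. Decreasing $\delta$ strengthens both theorems, so we also assume $\delta\le1/10$. Put $L=\ln n$ and $\eta=\epsilon/6$. A {\em constant} is a positive number depending only on $\epsilon$ and $\delta$, and $n$ always exceeds a suitable constant. An event holds {\em w.h.p.} if it fails with probability at most $n^{-c}$ for a constant $c$.

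We treat the two query models together. The query $Q$ is either a fixed point $q$, in which case we put $v=1$, or has law $\gamma$, in which case $v=2$. If $Y\sim\gamma$ is independent of $Q$, then $Y-Q$ is Gaussian with covariance $vI$.

We use Gaussian integration by parts, the Gaussian Poincar\'e and concentration inequalities, and the following published results. Here $W_2$ is the quadratic Wasserstein distance and $\KL$ is relative entropy.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Pr}. In particular, translating a symmetric convex set does not increase its Gaussian measure.
\item[(F2)] Let the probability measure $\nu$ have a log-concave density with respect to $\gamma$. The $W_2$-optimal map from $\gamma$ to $\nu$ is the gradient of a convex function and is $1$-Lipschitz \cite{Caf}. Moreover, $W_2(\mu,\nu)^2\le2\KL(\mu\,|\,\nu)$ for every $\mu$.\footnote{This is proved in \cite{T} for $\nu=\gamma$, and passes to $\nu$ through the $1$-Lipschitz map.}
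\item[(F3)] The function $t\mapsto\ln\gamma(e^tB)$ is concave \cite{CFM}.
\item[(F4)] A compact set of Gaussian width $w$ contains a Euclidean $\rho$-net with at most $\exp(C_0w^2/\rho^2)$ points, where $C_0$ is absolute (Sudakov's inequality, see \cite{LT}).
\end{enumerate}

\subsection{The Measure of a Ball}

For $q\in\R^d$ and $\rho>0$ define
$$\psi(q,\rho)=-\ln\gamma(q+\rho B),\qquad \phi(\rho)=\psi(0,\rho),\qquad \Psi(\rho)=\E\psi(Q,\rho).$$
By (F1), $\psi$ is jointly convex. It is also even in $q$. With $\rho$ fixed, let $\nu_q$ be $\gamma$ conditioned on $q+\rho B$, and let $\mu_q$ be its translate by $-q$. Let $b(q)$ be the mean of $\nu_q$, and put $D(q)=I-\Cov(\nu_q)$.

\begin{lemma}\label{lem:basic}
The following hold for all $q,q'\in\R^d$.
\begin{enumerate}
\item[(a)] There is a map $Z_q$ with symmetric Jacobian such that $y\mapsto y-Z_q(y)$ is $1$-Lipschitz and sends $\gamma$ to $\nu_q$. It satisfies $\E|Z_q(G)|^2\le2\psi(q,\rho)$ and $\E[(\nabla Z_q(G))^2]\preceq D(q)$.
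\item[(b)] $\nabla_q\psi=b$, $\nabla b=D$, $0\preceq D\preceq I$, $|b|^2\le2\psi$, and $\phi(\rho)\le\psi(q,\rho)\le\phi(\rho)+|q|^2/2$.
\item[(c)] $W_2(\mu_q,\mu_{q'})\le|q-q'|$ and $W_2(\nu_q,\nu_{q'})^2\le\ip{b(q)-b(q')}{q-q'}$.
\item[(d)] For $0<t<1$ and $\rho'>0$, $\ \psi(q,\rho+t\rho')\le\phi(\rho')+\E\dist(G-q,\rho B)^2/(2t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the optimal map from (F2), and note that $\KL(\nu_q\,|\,\gamma)=\psi(q,\rho)$. The matrix $H=\nabla Z_q(G)$ satisfies $0\preceq H\preceq I$. By Poincar\'e's inequality, $\Cov(\nu_q)\preceq\E(I-H)^2\preceq I-\E H$. Hence $\E H^2\preceq\E H\preceq D(q)$.

(b) Differentiating $-\ln\int_{\rho B}e^{-|q+x|^2/2}dx$ gives the two identities. Part (a) gives $D\succeq0$ and $|b|^2=|\E Z_q(G)|^2\le2\psi$, and clearly $D\preceq I$. The last claim follows because $b(0)=0$.

(c) Put $\Delta=q-q'$ and $J=\ip{b(q)-b(q')}{\Delta}\ge0$. The density of $\mu_q$ with respect to $\gamma$ is proportional to $e^{-\ip{q}{x}}$ on $\rho B$, and the mean of $\mu_q$ is $b(q)-q$. Applying (F2) in both directions gives
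$$W_2(\mu_q,\mu_{q'})^2\le\KL(\mu_q\,|\,\mu_{q'})+\KL(\mu_{q'}\,|\,\mu_q)=|\Delta|^2-J.$$
Translating an optimal coupling gives $W_2(\nu_q,\nu_{q'})^2\le(|\Delta|^2-J)+2(J-|\Delta|^2)+|\Delta|^2=J$.

(d) Write $G=\sqrt{1-t^2}\,G_1+tG_2$ with $G_1,G_2$ independent of law $\gamma$. Let $w$ be $\sqrt{1-t^2}\,G_1-q$ minus its nearest point in $\rho B$. If $G_2\in-w/t+\rho'B$, then $G\in q+(\rho+t\rho')B$. By (b), this has probability at least $\E\exp(-\phi(\rho')-|w|^2/(2t^2))$. Now apply Jensen's inequality, and note that $\E|w|^2\le\E\dist(G-q,\rho B)^2$ because the squared distance to a convex set is convex.
\end{proof}

For a random query, (b), integration by parts and Poincar\'e's inequality give, for every orthogonal projection $P$,
\begin{equation}\label{eq:b}
\E b(Q)=0,\qquad \E[b(Q)Q^{\mathsf T}]=\E D(Q),\qquad \E|Pb(Q)|^2\le\tr(P\,\E D(Q)).
\end{equation}

\subsection{Stability Forces Linear Structure}

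We need two facts about convex functions, both proved in \ref{appendix}. Poincar\'e's inequality bounds the variance of $\nabla V(G)$ by $\tr A_V$. The first fact says that this bound is far from tight when small eigenvalues carry the trace.

\begin{lemma}\label{lem:var}
For every $\alpha>0$ there is $\theta\in(0,1)$, depending only on $\alpha$, such that the following holds. If $V\in\mathcal V$, $\tr A_V\le a$ and $\tr(A_V^2)\le\theta a$, then $\E|\nabla V(G)-\E\nabla V(G)|^2\le\alpha a$.
\end{lemma}

The second fact limits the number of essentially different subspaces on which convex functions can be curved, when their gradients lie in a common set of small width.

\begin{lemma}\label{lem:pack}
For all $\beta,\Lambda>0$ there are $\omega\in(0,1)$ and $C_1>0$, depending only on $\beta$ and $\Lambda$, such that the following holds for every $k\ge1$. Let $\Omega$ be a compact convex set of Gaussian width at most $\Lambda k$. For $1\le i\le N$, let $V_i\in\mathcal V$ have all its gradients in $\Omega$, and let $P_i$ be an orthogonal projection of rank $k$ with $\tr(A_{V_i}P_i)\ge\beta k$. If $|P_iP_j|^2\le\omega k$ for all $i\ne j$, then $N\le e^{C_1k}$.
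\end{lemma}

Fix a radius $r$, and take $\nu_q$, $b$, $D$ and $Z_q$ at this radius. Put
$$X=Y-Q,\qquad Z=Z_Q(Y),\qquad Y^*=Y-Z,\qquad \bar b=\E b(Q),\qquad \bar D=\E D(Q).$$
Given $Q$, the point $Y^*$ is distributed as a data point conditioned to lie within distance $r$ of $Q$. Let $h(z)=\max_{x\in rB}\ip{z}{x}$, and define
$$\Omega(r)=\{z:|z|^2\le8L,\ h(z)\le4L/\eta\},\qquad
U(x)=\max_{z\in\Omega(r)}\Big[\ip{z}{x}-(1+\eta)h(z)-\tfrac12|z|^2\Big].$$
The function $U$ is the conjugate of a $1$-strongly convex function. Hence $U\in\mathcal V$, and $\nabla U(x)$ is the maximizing $z$. Also, $U$ is even and non-negative. Put $A=\E\nabla^2U(X)$.

\begin{proposition}\label{prop:structure}
For every $\tau>0$ there is $\beta\in(0,1)$, depending only on $\tau$ and $\eta$, such that the following holds once $L$ is large in terms of $\tau$ and $\eta$. Suppose that $\Psi(r)\le L$ and $\E\dist(X,(1+\eta)rB)^2\ge\tau L$. Then either
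\begin{enumerate}
\item[(i)] $\ip{z}{\bar b}\ge\beta L$ for some $z\in\Omega(r)$, or
\item[(ii)] some subspace $F$ with $\dim F\ge\beta L$ satisfies $\bar D\succeq\beta P_F$ and $\ip{Au}{u}\ge\beta|u|^2$ for all $u\in F$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Step 1: the sizes of $U$ and $A$.} Without the constraint $z\in\Omega(r)$, the maximum defining $U(x)$ would be attained at $z=x-x'$, where $x'$ is the point of $(1+\eta)rB$ nearest to $x$. Its value would be $\frac12\dist(x,(1+\eta)rB)^2$. In particular,
\begin{equation}\label{eq:Uupper}
U(x)\le\tfrac12\dist(x,rB)^2.
\end{equation}
For this $z$ we also have $\frac12\dist(x,rB)^2\ge\ip{z}{x}-h(z)-\frac12|z|^2=\frac12|z|^2+\eta h(z)$. So $z\in\Omega(r)$, and $U(x)=\frac12\dist(x,(1+\eta)rB)^2$, whenever $\dist(x,rB)^2\le8L$.

Since $X-Z\in rB$ and $\E|Z|^2\le2L$, we have $\dist(X,rB)^2\le8L$ with probability at least $3/4$. The variable $\dist(X,(1+\eta)rB)$ has variance at most $2$, so its square is at least $\tau L/2$ with probability at least $3/4$. Therefore
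$$\tau L/8\le\E U(X)\le L.$$

By the definition of $U$, $\ip{\nabla U(x)}{x}\le U(x)+8L/\eta+4L$. Put $\bar z=\E\nabla U(X)\in\Omega(r)$. Integration by parts gives $\E\ip{\nabla U(X)}{X}=v\tr A+\ip{\bar z}{\E X}$. The last term is non-negative, because $\bar z$ is the gradient at $\E X$ of the even convex function $x\mapsto\E U(x+\sqrt v\,G)$. Hence
$$\tr A\le a:=13L/\eta.$$

{\em Step 2: averaging over the influential directions.} Choose $\alpha$, depending only on $\tau$ and $\eta$, so that $2\sqrt{\alpha aL}\le\tau L/16$. Take $\theta$ from Lemma \ref{lem:var}. Let $E_0$ be spanned by the eigenvectors of $A$ with eigenvalue above $\theta/2$, so that $\dim E_0\le m:=2a/\theta$. Let $P$ project onto $E_0\cap\bar b^{\perp}$, and put $P'=I-P$. With $(Y',Q')$ an independent copy of $(Y,Q)$, define
$$\bar U(x)=\E\,U\big(P'x+P(Y'-Q')\big).$$
Then $\bar U\in\mathcal V$, $\E\bar U(X)=\E U(X)$, $\E\nabla\bar U(X)=P'\bar z$ and $\E\nabla^2\bar U(X)=P'AP'$.

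At most one eigenvalue of $P'AP'$ exceeds $\theta/2$. So $\tr((P'AP')^2)\le\theta a/2+1\le\theta a$. Lemma \ref{lem:var}, applied to $g\mapsto\bar U(\E X+\sqrt v\,g)/v$, gives $\E|\nabla\bar U(X)-P'\bar z|^2\le2\alpha a$. By convexity, $\bar U(X)\le\bar U(X-Z)+\ip{\nabla\bar U(X)}{Z}$. We take expectations and use $\E Z=-\bar b$, $P'\bar b=\bar b$ and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:main}
\tau L/8\le\E\bar U(Y^*-Q)-\ip{\bar z}{\bar b}+2\sqrt{\alpha aL}.
\end{equation}

{\em Step 3: the cost of averaging.} We claim that\footnote{Using the map of (F2) to show that a measure nearly splits off a Gaussian factor is an idea of De Philippis and Figalli \cite{DF}.}
\begin{equation}\label{eq:resample}
\E\bar U(Y^*-Q)\le6\tr(P\bar D).
\end{equation}
The left side equals $\E U(\tilde Y-\tilde Q)$, where $\tilde Y=P'Y^*+PY'$ and $\tilde Q=P'Q+PQ'$. Given $Q$ and $Q'$, the law $\tilde\nu_Q$ of $\tilde Y$ depends only on $Q$. The measure $\nu_{\tilde Q}$ is supported on $\tilde Q+rB$, so (\ref{eq:Uupper}) gives
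$$\E U(\tilde Y-\tilde Q)\le\tfrac12\E W_2(\tilde\nu_Q,\nu_{\tilde Q})^2\le\E W_2(\tilde\nu_Q,\nu_Q)^2+\E W_2(\nu_Q,\nu_{\tilde Q})^2.$$

For the first term, fix $Q=q$ and put $Y''=P'Y+PY'$. Couple $\tilde Y=Y''-P'Z_q(Y)$ with $Y''-Z_q(Y'')$, which has law $\nu_q$. By Poincar\'e's inequality and Lemma \ref{lem:basic}(a),
$$W_2(\tilde\nu_q,\nu_q)^2\le\E|PZ_q(Y'')|^2+\E|Z_q(Y'')-Z_q(Y)|^2\le|Pb(q)|^2+3\tr(PD(q)).$$
Moreover $\E|Pb(Q)|^2\le\tr(P\bar D)$. For a fixed query this holds because $P\bar b=0$, and for a random query it is (\ref{eq:b}).

The second term vanishes for a fixed query. For a random query, $Q$ and $\tilde Q$ are exchangeable, so Lemma \ref{lem:basic}(c) and (\ref{eq:b}) bound it by $2\E\ip{b(Q)}{P(Q-Q')}=2\tr(P\bar D)$. This proves (\ref{eq:resample}).

{\em Step 4: conclusion.} By (\ref{eq:main}) and (\ref{eq:resample}), $\tau L/16\le6\tr(P\bar D)-\ip{\bar z}{\bar b}$. If $-\ip{\bar z}{\bar b}\ge\tau L/32$, then (i) holds with $z=-\bar z$. Otherwise $\tr(P\bar D)\ge\tau L/192=3\lambda m$, where this equation defines a number $\lambda$ depending only on $\tau$ and $\eta$.

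Let $\Pi$ project onto the eigenvectors of $\bar D$ with eigenvalue above $\lambda$. Since $\bar D\preceq\lambda I+\Pi$, we have $\tr(\Pi P\Pi)\ge2\lambda m$. The matrix $\Pi P\Pi$ has rank at most $m$ and eigenvalues in $[0,1]$, so at least $\lambda m$ of its eigenvalues exceed $\lambda$. Let $F$ be spanned by the corresponding eigenvectors. Then $\bar D\succeq\lambda\Pi\succeq\lambda P_F$, and $\ip{Au}{u}\ge\frac\theta2|Pu|^2\ge\frac{\theta\lambda}2|u|^2$ for $u\in F$. This gives (ii).
\end{proof}

\subsection{Three Kinds of Query}

Let $\kappa\le1/10$ be a constant to be fixed below. The functions $\phi$ and $\Psi$ decrease continuously from $\infty$ to $0$. Define radii $r$, $r_0$ and $r_1$ by
$$\Psi(r)=(1-\kappa)L,\qquad\phi(r_0)=L,\qquad\phi(r_1)=\delta L/4.$$
Since $\phi\le\Psi$, we have $r\ge r_0$. The radii $r_0$ and $r_1$ do not depend on the query.

By Lemma \ref{lem:basic}(b), $\sqrt{\psi(\cdot,\rho)}$ is $1$-Lipschitz. So, for each radius $\rho$ and each constant $x$,
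\begin{equation}\label{eq:conc}
\big|\sqrt{\psi(Q,\rho)}-\sqrt{\Psi(\rho)}\big|\le x\sqrt L\quad\mbox{w.h.p.}
\end{equation}
In particular, $n^{\kappa/2}\le n\gamma(Q+rB)\le n^{2\kappa}$ w.h.p., and so the nearest neighbor lies in $Q+rB$ w.h.p. Put $K=5^{8/\delta}$. There are three cases.

\medskip\noindent{\em Case A: $\Psi((1+2\eta)r)\le\delta L/2$.} By convexity, $\Psi((1-2\eta)r)\ge2\Psi(r)-\delta L/2\ge7L/4$. By (\ref{eq:conc}), w.h.p. the ball about $Q$ of radius $(1-2\eta)r$ has measure at most $n^{-3/2}$, and the ball of radius $(1+2\eta)r$ has measure at least $n^{-3\delta/4}$. So w.h.p. the first ball contains no data point and the second contains at least $n^{1-\delta}$. Since $(1+2\eta)/(1-2\eta)\le1+\epsilon$, the query is $(\epsilon,\delta)$-unstable w.h.p. We select no cells.

\medskip\noindent{\em Case B: Case A fails and $r_1\ge Kr$.} Here we use pivots. By (F3) and $r_1\ge Kr_0$,
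$$\phi(r_1)-\phi(5r_1)\le\frac{\ln5}{\ln K}\big(\phi(r_0)-\phi(r_1)\big)\le\delta L/8.$$
Hence every ball of radius $5r_1$ has measure at most $n^{-\delta/8}$.

If $w$ is $y$ minus its nearest point in $r_1B$, then $y+2r_1B\supseteq w+r_1B$. So $\psi(y,2r_1)\le\phi(r_1)+\frac12\dist(y,r_1B)^2$. Lemma \ref{lem:basic}(a) gives $\E\dist(G,r_1B)^2\le\delta L/2$, and by concentration $\psi(G,2r_1)\le3\delta L/4$ w.h.p. It follows that the balls of radius $2r_1$ about $\lceil n^\delta\rceil$ independent Gaussian pivots leave uncovered a set of expected measure at most $n^{-c}$. Fix pivots achieving this bound.

Assign each covered point of $\R^d$ to the cell of the first pivot that covers it, and let the uncovered points form one more cell. Select this extra cell and the cells whose pivots are within $3r_1$ of $Q$. The selected cells cover $Q+rB$, so the answer is exact w.h.p. Apart from the extra cell, they lie in $Q+5r_1B$. By Markov's inequality the cost is at most $n^{1-c}$ w.h.p., for a smaller constant $c$. The partition depends only on $r_1$, so it serves all queries in this case.

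\medskip\noindent{\em Case C: Case A fails and $r_1<Kr$.} Put $t=\eta/K$, so that $(1+\eta)r+tr_1\le(1+2\eta)r$. Lemma \ref{lem:basic}(d) gives
$$\delta L/2<\Psi((1+2\eta)r)\le\delta L/4+\E\dist(X,(1+\eta)rB)^2/(2t^2).$$
Thus Proposition \ref{prop:structure} applies with $\tau=t^2\delta/2$. The resulting $\beta$ does not depend on $\kappa$.

In this case it is enough to find a {\em filter}. By this we mean a selection of at most $\sqrt n+1$ disjoint cells whose union $R(Q)$ satisfies
\begin{equation}\label{eq:filter}
\Pr[Y\in R(Q)]\le n^{-c_1}\quad\mbox{and}\quad\Pr[Y^*\notin R(Q)]\le n^{-c_1},
\end{equation}
for a constant $c_1$ that does not depend on $\kappa$. The first inequality bounds the cost, by Markov's inequality. By the second, the expected number of data points in $(Q+rB)\setminus R(Q)$, counted on the event $n\gamma(Q+rB)\le n^{2\kappa}$, is at most $n^{2\kappa-c_1}$. We fix $\kappa=\min(c_1/4,1/10)$, and the answer is then exact w.h.p.

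Most of our filters come from grids. Given a constant $x\le1/6$, choose a constant $\lambda\le\beta$ so small that $k=\lfloor\lambda L\rfloor$ satisfies $(13/x)^k\le\sqrt n$. For a $k$-dimensional subspace $F$, tile $F$ by cubes of side $x$, and keep those that meet the Euclidean ball of radius $2\sqrt k$ about $0$. They lie in the ball of radius $3\sqrt k$, whose volume is at most $13^k$. So there are at most $\sqrt n$ of them. The {\em grid on $F$} is the partition of $\R^d$ into the preimages of these cubes under $P_F$ and one extra cell.

\begin{lemma}\label{lem:grid}
Let $w=b(q)$ for a fixed query and $w=Q$ for a random query. Suppose that $\E|P_F(Y^*-w)|^2\le(1-6x)vk$. Then the extra cell, together with the cells that meet $\{y:|P_F(y-w)|\le(1-2x)\sqrt{vk}\}$, is a filter, with $c_1$ depending only on $x$ and $\lambda$.
\end{lemma}

\begin{proof}
If $Y\in R(Q)$, then $|P_FY|>2\sqrt k$ or $|P_F(Y-w)|\le(1-x)\sqrt{vk}$. The vector $P_F(Y-w)$ is Gaussian with covariance $vI$ on $F$. By (F1) and concentration, both events have probability exponentially small in $k$.

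The mean of $|P_F(Y^*-w)|$ is at most $(1-3x)\sqrt{vk}$. Given $Q$, this variable is a $1$-Lipschitz function of $Y$, by Lemma \ref{lem:basic}(a). For a random query, its conditional mean is a $1$-Lipschitz function of $Q$, by Lemma \ref{lem:basic}(c). So it exceeds its mean by $x\sqrt k$ with probability at most $2e^{-x^2k/8}$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
For a random query, the case is determined by the distribution, the norm and $n$. In Case A we use the trivial partition, and in Case B the pivot partition. In Case C we have $\bar b=0$, so conclusion (ii) of Proposition \ref{prop:structure} holds. Take $x=\beta/6$, and let $F$ be spanned by the top $k$ eigenvectors of $\bar D=\E[Y^*Q^{\mathsf T}]$. Then $\tr(P_F\bar D)\ge\beta k$. By (\ref{eq:b}),
$$\E|P_F(Y^*-Q)|^2=\big(k-\tr(P_F\bar D)+\E|P_Fb(Q)|^2\big)+k-2\tr(P_F\bar D)\le2(1-\beta)k.$$
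By Lemma \ref{lem:grid}, the grid on $F$ provides a filter.

Each data point is stored once, and the pivots or the grid take $O(nd)$ further numbers. Selecting the cells takes $\lceil n^\delta\rceil$ norm evaluations in Case B. In Case C it takes $O(dk+k\sqrt n)$ arithmetic operations, to compute $k$ affine features of the query and to test every cube. Each point read then takes one norm evaluation and $O(d)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The index contains the pivot partition, which handles Case B. We must add polynomially many cells that provide a filter for every $q$ in Case C. The radius $r$ varies with $q$, but $\Omega(r)\subseteq\Omega(r_0)$ always. For $z\in\Omega(r_0)$ we have
$$\ip{z}{G}\le4L/\eta+\sqrt{8L}\,\dist(G,r_0B).$$
Since $\E\dist(G,r_0B)^2\le2L$, the Gaussian width of $\Omega(r_0)$ is at most $8L/\eta$.

Consider first the queries that satisfy conclusion (i) of Proposition \ref{prop:structure}. By (F4), $\Omega(r_0)$ contains a $(\beta\sqrt L/4)$-net of polynomial size. For each $z$ in the net, add the cell $\{y:\ip{z}{y}\ge\beta L/4\}$. Since $|b(q)|\le\sqrt{2L}$, some $z$ in the net has $\ip{z}{b(q)}\ge\beta L/2$. Both $\ip{z}{Y}$ and $\ip{z}{Y^*}$ are $\sqrt{8L}$-Lipschitz functions of $Y$, with means $0$ and $\ip{z}{b(q)}$. So this single cell satisfies (\ref{eq:filter}) with $c_1=\beta^2/256$.

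Every remaining query satisfies (ii). Both properties in (ii) pass to subspaces, so we may take its subspace $F(q)$ to have dimension exactly $k_0=\lceil\beta L\rceil$. Let $V_q(y)=U(y-q)$, with $U$ defined from the radius of $q$. This function has its gradients in $\Omega(r_0)$, and $\tr(A_{V_q}P_{F(q)})\ge\beta k_0$. Take $\omega$ from Lemma \ref{lem:pack} with $\Lambda=8/(\eta\beta)$.

Choose a maximal family $\mathcal F$ of subspaces $F(q)$ such that $|P_FP_{F'}|^2\le\omega k_0$ for distinct $F,F'\in\mathcal F$. By Lemma \ref{lem:pack} it has polynomial size. By maximality, each remaining $q$ has some $F'\in\mathcal F$ with $|P_{F'}P_{F(q)}|^2>\omega k_0$. Since $D(q)\succeq\beta P_{F(q)}$, this gives
$$\tr(P_{F'}D(q))\ge\beta\omega k_0.$$

Take $x=\beta\omega/6$, with its grid dimension $k\le k_0$. Fix an orthonormal basis of each $F'\in\mathcal F$, and add the grid on the span of every $k$ of its vectors. This adds at most $|\mathcal F|\,2^{k_0}(\sqrt n+1)$ cells, a polynomial number. By averaging over these spans, one of them, say $F$, has $\tr(P_FD(q))\ge\beta\omega k$. Then
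$$\E|P_F(Y^*-b(q))|^2=k-\tr(P_FD(q))\le(1-6x)k,$$
and Lemma \ref{lem:grid} provides the filter.
\end{proof}

\section{Data Distribution Assumption}
\label{sec:cube}

We now show that Theorem \ref{thm:all} fails for uniform data on the cube. The hard queries are partial match queries, for which list-of-points lower bounds are known \cite{AK,AJW}. The point to add is that they are stable. We give a direct proof by the hypercontractive method of \cite{ALRW}.

\begin{proposition}\label{prop:cube}
Let the data be uniform on $[0,1]^d$, let the norm be $\ell_\infty$, and let $n\to\infty$ with $d/\log n\to\infty$. Fix $c\in(0,1)$ and $C\ge1$. For every index with at most $n^C$ cells there is $q\in[0,1]^d$ such that, with probability tending to one, $q$ is not $(0.1,0.5)$-unstable, and either its cost exceeds $n^{1-c}$ or its answer is not exact.
\end{proposition}

\begin{proof}
Put $p=(1-c/8)(\log_2n)/d$, which tends to zero. Choose the coordinates of $q$ independently. Each equals $0$ with probability $p/2$, equals $1$ with probability $p/2$, and equals $1/2$ otherwise. With probability tending to one, the number $s$ of coordinates different from $1/2$ is $(1-c/8+o(1))\log_2n$. Let $K_q=\{y\in[0,1]^d:\|y-q\|_\infty\le1/2\}$, and let $Mf(q)$ be the average of $f$ over $K_q$.

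Put $\rho=c/(4C+8)$ and $t=4(C+1)/c$. We claim that $\|Mf\|_{L^t}\le\|f\|_{L^{1+\rho}}$ for all $f\ge0$, once $p$ is small. By Minkowski's inequality it suffices to treat one coordinate. There we may assume that $f$ has averages $1+x$ and $1-x$ on the two halves of $[0,1]$. For suitable $C_t,c_\rho>0$,
$$\|Mf\|_{L^t}^t\le1+pC_tx^2\quad\mbox{and}\quad\|f\|_{L^{1+\rho}}^t\ge\tfrac12\big[(1+x)^{1+\rho}+(1-x)^{1+\rho}\big]\ge1+c_\rho x^2,$$
which proves the claim.

Call a cell large if its volume is at least $n^{-C-2}$. For a large cell $C_j$, the claim gives $\|M\mathbf 1_{C_j}\|_{L^t}\le n^{c/4}\vol(C_j)$. By Markov's inequality,
\begin{equation}\label{eq:cube}
\vol(C_j\cap K_q)\le n^{c/2}\vol(C_j)\vol(K_q)
\end{equation}
except with probability $n^{-C-1}$. Fix a $q$ for which $s$ is as above and (\ref{eq:cube}) holds for all large cells.

Since $n\vol(K_q)=n2^{-s}=n^{c/8+o(1)}$, the nearest neighbor lies in $K_q$ with probability tending to one. The expected number of data points within distance $0.55$ is $n(0.55)^s\le n^{1/4+o(1)}$. So the probability that $q$ is $(0.1,0.5)$-unstable tends to zero.

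We may assume that $q$ selects at most $n^{1-c}$ cells. Let $u$ be the sum of their volumes. The total length of their lists has mean $nu$ and variance at most $n^{1-c}\cdot nu$. If $u>n^{-3c/4}$, then by Chebyshev's inequality the cost exceeds $n^{1-c}$ with probability tending to one. If $u\le n^{-3c/4}$, then by (\ref{eq:cube}) the expected number of points of $K_q$ that are read is at most $n^{-c/8+o(1)}+n^{-1}$. The nearest neighbor is then missed with probability tending to one.
\end{proof}

\section{Mixtures of Gaussian Distributions}
\label{sec:mix}

Theorem \ref{thm:all} places no condition on the query point. It can therefore be applied to each cluster of a clustered dataset. In this section the lists may depend on the component from which each point was drawn.\footnote{If these labels are not observed, draw them from their conditional distribution given the points. The labeled dataset then has the correct joint law.}

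\begin{corollary}
For all $\epsilon,\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge C$ points be drawn from a mixture of at most $n^c$ non-degenerate Gaussians, with arbitrary weights, means and covariances, and fix any norm. There is an index with at most $n^C$ lists such that, for every fixed $q$, with probability at least $1-n^{-c}$, the cost is at most $n^{1-c}$ and either the answer is exact or $q$ is $(\epsilon,\delta)$-unstable.
\end{corollary}

\begin{proof}
Let $c'$ be the exponent of Theorem \ref{thm:all} for $(\epsilon,\delta/2)$, and put $c=\min(c',\delta)/5$. Condition on the labels, and let component $j$ have $n_j$ points. Apply Theorem \ref{thm:all} to each component with $n_j\ge n^{1-\delta/2}$, and scan the other components in full.

Except with probability $2n^{c-c'/2}$, the cost is at most $n^{1-c'/2}+2n^{1+c-\delta/2}$, and in each indexed component the query is either answered exactly or $(\epsilon,\delta/2)$-unstable. If the overall nearest neighbor is missed, its component is therefore an indexed one in which the query is unstable. That component contains at least $n_j^{1-\delta/2}\ge n^{1-\delta}$ points within $1+\epsilon$ times the nearest neighbor distance.
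\end{proof}

We do not know the best dependence of $c$ on $\epsilon$ and $\delta$. We also do not know whether Theorem \ref{thm:typical} holds for all log-concave distributions. Proposition \ref{prop:cube} leaves this open, because its queries are not drawn from the data distribution.

\appendix

\section{Deferred Proofs}
\label{appendix}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We may assume $a>0$. Put $H=\nabla^2V(G)$ and $A=\E H$. Let $T^{(m)}=\E\nabla^mV(G)$, with derivatives taken in the weak sense. These symmetric tensors are the Hermite coefficients of $V$. Parseval's identity and $H^2\preceq H$ give
$$\E|\nabla V(G)-\E\nabla V(G)|^2=\sum_{m\ge2}\frac{|T^{(m)}|^2}{(m-1)!},\qquad\sum_{m\ge2}\frac{|T^{(m)}|^2}{(m-2)!}=\E|H|^2\le a.$$
So the terms with $m>m_0$ contribute at most $a/m_0$ to the first sum. It therefore suffices to prove
\begin{equation}\label{eq:level}
|T^{(m)}|^2\le C\,\theta^{4^{1-m}}a,
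\end{equation}
where $C$ denotes, throughout this proof, numbers depending only on $m$. Indeed, we can then take $m_0\ge2/\alpha$ and $\theta$ small. For $m=2$, (\ref{eq:level}) follows from the hypothesis. Fix $m\ge3$, and write $T=T^{(m)}$ and $s=m-2$.

For a tensor $S$ of order $m$ and $J\subseteq\{1,\ldots,m\}$, let $S_J$ be $S$ arranged as a matrix, with the indices in $J$ labeling rows and the others labeling columns. For a matrix $M$, put $\|M\|_4^4=\tr((MM^{\mathsf T})^2)$. By symmetry, $\|T_J\|_4$ depends only on the size $j$ of $J$. Call it $t_j$.

Write $G=(g_1+\cdots+g_s)/\sqrt s$ with independent $g_i\sim\gamma$. Let $S[g]$ be the $d\times d$ matrix obtained by contracting the last $s$ indices of $S$ with $g_1,\ldots,g_s$. Integrating by parts once in each $g_i$ gives
\begin{equation}\label{eq:decouple}
\ip{T}{S}=s^{s/2}\,\E\ip{H}{S[g]}.
\end{equation}

{\em Step 1: product test tensors.} Let $S$ be the product of two unit tensors, of orders $j$ and $m-j$, where $1\le j\le m-1$. Since $T$ is symmetric, we may arrange that index $1$ belongs to the first factor and index $2$ to the second. Then $S[g]=\xi\zeta^{\mathsf T}$ for random vectors with $\E|\xi|^2=\E|\zeta|^2=1$. By (\ref{eq:decouple}), $\ip{T}{S}\le C(\E|H\xi|^2)^{1/2}\le C$.

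If $j=1$, then $\xi$ is not random and $\E|H\xi|^2\le\ip{A\xi}{\xi}$. So $T_{\{1\}}T_{\{1\}}^{\mathsf T}\preceq CA$. We conclude that
\begin{equation}\label{eq:op}
\|T_J\|_{\rm op}\le C\ \mbox{ for every non-empty proper }J,\qquad t_1^4\le C\tr(A^2)\le C\theta a.
\end{equation}

{\em Step 2: general test tensors.} Let $W=\sum_i\chi_iM_i$, with fixed matrices $M_i$ and independent standard normal $\chi_i$. Expanding the fourth moment gives
$$\E\|W\|_4^4=\Big|\sum_iM_iM_i^{\mathsf T}\Big|^2+\Big|\sum_iM_i^{\mathsf T}M_i\Big|^2+\sum_{i,l}\tr\big((M_iM_l^{\mathsf T})^2\big).$$
The last sum is at most $\sum_{i,l}|M_iM_l^{\mathsf T}|^2$, which equals the middle term. The first two terms are the values of $\|\cdot\|_4^4$ on the block row and the block column formed by the $M_i$. Applying this to $g_1,\ldots,g_s$ in turn\footnote{This is the fourth-moment case of the iterated non-commutative Khintchine inequality; see \cite{HP}.} gives $\E\|S[g]\|_4^4\le3^s\max_J\|S_J\|_4^4$, the maximum being over $J$ with $1\in J$ and $2\notin J$. Since $\E\tr(H^{4/3})\le a$, H\"older's inequality and (\ref{eq:decouple}) yield
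\begin{equation}\label{eq:test}
\ip{T}{S}\le Ca^{3/4}\max_{J:\,1\in J,\ 2\notin J}\|S_J\|_4.
\end{equation}

{\em Step 3: a recursion for $t_j$.} Let $2\le j\le m-1$ and $J_0=\{1,\ldots,j\}$. The singular value decomposition of $T_{J_0}$ gives $T=\sum_i\sigma_i\,M_i\otimes N_i$. Here the $M_i$ are orthonormal tensors on the indices in $J_0$, the $N_i$ are orthonormal tensors on the other indices, and $\sigma_i\le C$ by (\ref{eq:op}). We test against
$$S=\sum_i\sigma_i^3\,M_i\otimes N_i,\qquad\mbox{for which}\qquad\ip{T}{S}=t_j^4.$$

Let $J$ contain exactly one of $1$ and $2$. Then $J_0\cap J$ and $J_0\setminus J$ are both non-empty. Replacing $J$ by its complement only transposes $S_J$. So we may assume that the set $J'$ of indices outside $J_0\cup J$ is non-empty.

Regard $M_i$ as a matrix with row indices $J_0\cap J$, and $N_i$ as a matrix with column indices $J'$. Then $S_J=\sum_i\sigma_i^3M_i\otimes N_i$ is a sum of Kronecker products. By orthonormality,
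$$\Gamma:=\sum_i\sigma_i^2M_iM_i^{\mathsf T}=T_{J_0\cap J}T_{J_0\cap J}^{\mathsf T},\qquad\sum_i\sigma_i^2N_i^{\mathsf T}N_i=T_{J'}T_{J'}^{\mathsf T}\preceq CI.$$
Now $S_J$ is the product of the block row $(\sigma_iM_i\otimes I)_i$ and the block column $(I\otimes\sigma_i^2N_i)_i$. The column has operator norm at most $C$. Hence $S_JS_J^{\mathsf T}\preceq C\,\Gamma\otimes I$. Using the orthonormality of the $N_i$ once more,
$$\|S_J\|_4^4\le C\tr\big(S_JS_J^{\mathsf T}(\Gamma\otimes I)\big)=C\sum_i\sigma_i^6\tr(M_iM_i^{\mathsf T}\Gamma)\le C\tr(\Gamma^2)\le C\max_{1\le l<j}t_l^4.$$

By (\ref{eq:test}), $t_j^4/a\le C\max_{1\le l<j}(t_l^4/a)^{1/4}$. Starting from (\ref{eq:op}), induction gives $t_j^4/a\le C\theta^{4^{1-j}}$ for $1\le j\le m-1$. Finally, (\ref{eq:test}) with $S=T$ gives (\ref{eq:level}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
Choose an integer $m$ with $\beta\sqrt m/2>\Lambda+1$, and then $\omega\in(0,1)$ with $2^m\sqrt{2\omega}\le\beta/2$. Put $\rho=1/(2m^2)$. By (F4), $\Omega$ has a $\rho\sqrt k$-net $\mathcal N$ with $|\mathcal N|\le\exp(C_0\Lambda^2k/\rho^2)$. Let $\pi$ send each point of $\Omega$ to its nearest point in $\mathcal N$, with ties broken in a fixed order. It suffices to show that $N<|\mathcal N|/\omega$.

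Suppose otherwise. We build a random point of $\Omega$ that is too strongly correlated with a Gaussian vector. The point follows the martingale of $\nabla V_i$ for a short time, switches to another $i$ whose martingale is at nearly the same position, and repeats.\footnote{Resampling a process while preserving its law at each time is in the spirit of Gy\"ongy \cite{Gy}.}

{\em Step 1: the process.} For $0\le j\le m$ put
$$z_j(i,x)=\E\nabla V_i\big(x+\sqrt{1-j/m}\,G\big)\in\Omega.$$
Let $\mathcal L_j$ be the law of a pair $(i,x)$ in which $i$ is uniform on $\{1,\ldots,N\}$ and $x$ is an independent centered Gaussian vector with covariance $(j/m)I$. Start with $(i_1,x_1)\sim\mathcal L_0$. Given $(i_j,x_j)\sim\mathcal L_{j-1}$, draw a fresh $g_j\sim\gamma$ and put
$$\xi_j=z_{j-1}(i_j,x_j),\qquad\xi_j'=z_j(i_j,x_j+g_j/\sqrt m).$$
The pair $(i_j,x_j+g_j/\sqrt m)$ has law $\mathcal L_j$. Using fresh randomness, draw $(i_{j+1},x_{j+1})$ from $\mathcal L_j$ conditioned on $\pi(z_j(i,x))=\pi(\xi_j')$. This pair again has law $\mathcal L_j$, and
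\begin{equation}\label{eq:jump}
|\xi_{j+1}-\xi_j'|\le2\rho\sqrt k.
\end{equation}
Given everything drawn before $g_j$, the increment $\xi_j'-\xi_j$ has mean zero.

For $l<j$, the indices $i_l$ and $i_j$ are conditionally independent given $w=\pi(\xi_{j-1}')$, and $i_j$ is uniform. So
$$\Pr[i_l=i_j]=\sum_{u\in\mathcal N}\sum_i\Pr[i_l=i\mid w=u]\,\Pr[i_j=i,\ w=u]\le|\mathcal N|/N\le\omega.$$
Writing $\Pi_j=P_{i_j}$, we obtain $\E|\Pi_l\Pi_j|^2\le2\omega k$.

{\em Step 2: the Gaussian vector.} Put $S_0=0$, and define
$$R_j=(I-S_{j-1})^{1/2}\Pi_j,\qquad S_j=S_{j-1}+R_jR_j^{\mathsf T}.$$
By induction $0\preceq S_j\preceq I$. Both matrices are determined before $g_j$ is drawn. With one more fresh $g_{m+1}\sim\gamma$, let
$$\Xi=\sum_{j=1}^mR_jg_j+(I-S_m)^{1/2}g_{m+1}.$$
For each vector $u$, the sequence $\exp\big(\sqrt{-1}\sum_{l\le j}\ip{u}{R_lg_l}+\frac12\ip{S_ju}{u}\big)$ is a bounded martingale. Integrating over $g_{m+1}$ shows that the characteristic function of $\Xi$ is $e^{-|u|^2/2}$. Hence $\Xi\sim\gamma$.

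Next we show that $R_j$ is close to $\Pi_j$. Since $(1-\sqrt{1-y})^2\le y$ on $[0,1]$,
$$|R_j-\Pi_j|^2\le\tr(\Pi_jS_{j-1}\Pi_j)=\sum_{l<j}|R_l^{\mathsf T}\Pi_j|^2.$$
So $e_j=(\E|R_j-\Pi_j|^2)^{1/2}$ satisfies $e_j\le\sum_{l<j}(\sqrt{2\omega k}+e_l)$. Therefore $e_j\le2^m\sqrt{2\omega k}\le\beta\sqrt k/2$.

{\em Step 3: the correlation.} Let $H_j$ be the average of $\nabla^2V_{i_j}(x_j+\sqrt{1-(j-1)/m}\,G)$ over an independent $G$. Since $(i_j,x_j)\sim\mathcal L_{j-1}$,
$$\E\tr(H_j\Pi_j)=\frac1N\sum_i\tr(A_{V_i}P_i)\ge\beta k.$$
Also $R_j-\Pi_j=(R_j-\Pi_j)\Pi_j$ and $|\Pi_jH_j|\le\sqrt k$. Integration by parts in $g_j$ now gives
$$\E\ip{\xi_j'}{R_jg_j}=\frac{\E\tr(H_jR_j)}{\sqrt m}\ge\frac{\beta k-\sqrt k\,e_j}{\sqrt m}\ge\frac{\beta k}{2\sqrt m}.$$

The difference $\xi_m'-\xi_j'$ is a sum of later increments, which are uncorrelated with $R_jg_j$, and fewer than $m$ jumps of the form (\ref{eq:jump}). Since $\E|R_jg_j|\le\sqrt k$, we get $\E\ip{\xi_m'}{R_jg_j}\ge\beta k/(2\sqrt m)-2m\rho k$. The term of $\Xi$ involving $g_{m+1}$ is uncorrelated with $\xi_m'$. Summing over $j$,
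$$\E\ip{\xi_m'}{\Xi}\ge\beta\sqrt m\,k/2-k>\Lambda k.$$
But $\xi_m'\in\Omega$ and $\Xi\sim\gamma$, which contradicts the bound on the Gaussian width of $\Omega$.
\end{proof}

\end{document}
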